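# MEASURE-FREE ITERATED CONDITIONING: A SHARP CONVERSE TO STALNAKER'S TRIVIALITY THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Goodman's conditional objects are defined without a measure and obey a rich calculus, but they are not events, and iterating them leads out of the system. Stalnaker showed that no nontrivial boolean algebra can be closed under conditioning, give each conditional its conditional probability, and retain the laws connecting different antecedents, such as chaining. This paper determines how closely these demands can be met.

On a countable power of any measurable space, first-return times are used to define one explicit conditioning operation on all measurable events. Under the product extension of every probability measure, each conditional whose antecedent has positive probability receives exactly its conditional probability, at every depth of nesting. For any finitely many such antecedents, which may themselves be conditionals, all first-degree laws of Stalnaker's logic hold simultaneously except with probability at most $\delta$, the probability that the antecedents differ in truth value. As a bound for arbitrarily many antecedents, this is optimal at every $\delta\in(0,1)$. Optimality holds among all boolean models with three disjoint events of positive probability in which conditionals have their conditional probabilities and satisfy $(a|b)\cdot b=a\cdot b$. A parallel optimal bound, corresponding to Lewis' theorem, measures how much a conditional must change when evidence implied by its antecedent is learned. Over a finite sample space with positive point masses, every nested probability is a computable rational function of those masses.

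## 1. INTRODUCTION

Goodman [1] proposed that the inference rules of a knowledge-based system be represented by objects $(a|b)$ which can be combined algebraically before any probability measure is chosen. His objects are the cosets $\{x: x\cdot b=a\cdot b\}$ of a boolean algebra. In Section 4 of [1] he conditions one such object on another, finds that closure and uniqueness of representation are lost, and reduces the result to a first-level object.

Three questions remain:

> Can conditionals be events of one boolean algebra, closed under conditioning and chosen independently of the measure?
> How much of their calculus can then be kept?
> Can the resulting probabilities be computed?

We write $\cdot$, $\vee$, $(\ )'$ and $+$ for conjunction, disjunction, negation and symmetric difference. The ratio $P(a\cdot b)/P(b)$ is written $P(a|b)$, and the probability of an event $(a|b)$ is written $P((a|b))$. The two basic requirements on such an event are

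$$(a|b)\cdot b=a\cdot b, \tag{1.1}$$

$$P((a|b))=P(a|b)\quad\text{whenever }P(b)>0. \tag{1.2}$$

The first says that the event belongs to Goodman's coset. The second is Stalnaker's Thesis. Both are to hold for all $a,b$ in the algebra, including those which are themselves conditionals.

The first question is known to have a positive answer [8],[9]. The difficulty lies in the second, and specifically in laws involving more than one antecedent. Some are listed in Table 1. The first two are (3.43) and (3.31) of [1], and the last combines $n$ instances of the second.

| Name | Law |
|---|---|
| chaining | $(a\vert b\cdot c)\cdot(b\vert c)=(a\cdot b\vert c)$ |
| order | $(a\vert b)\le(c\vert d)$, if $a\cdot b\le c\cdot d$ and $c'\cdot d\le a'\cdot b$ |
| reciprocity | $(b\vert c)\cdot(c\vert b)\cdot(a\vert b)\le(a\vert c)$ |
| cases | $(a\vert b)\cdot(a\vert c)\le(a\vert b\vee c)$ |
| dilution | $(a\vert b_1)\vee\dots\vee(a\vert b_n)\le(a\vert b_0)$, if $a\le b_0\le b_k$ for all $k$ |

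Table 1. Laws Connecting Different Antecedents.

These laws have a common source. In the product space model of van Fraassen [4] and of Goodman and Nguyen [5], one draws independent points $y_0,y_1,\dots$. An unconditioned event is evaluated at $y_0$, and $(a|b)$ is true when the first term lying in $b$ lies in $a$.

Call a boolean relation among events $u_j$ and conditionals $(a_i|b_i)$ a *sequence law* if this rule makes it true for every sequence of points meeting all the $b_i$. Here $u_j,a_i,b_i$ are treated simply as sets, so they may be conditional events of any depth. The relations in Table 1 are sequence laws. So is every substitution instance of a first-degree (that is, unnested) theorem of Stalnaker's logic C2 [6], since C2 is sound for well-orderings of worlds ([7], Theorem 2.4).

Stalnaker [3] showed that, outside trivial cases, (1.1), (1.2) and the sequence laws cannot all hold. Lewis [2] had already shown that one operation cannot satisfy (1.2) for a nontrivial measure and all its conditionalizations. The usual responses are to restrict (1.2), or to give up Table 1 and let the conditional vary with the evidence.

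We ask how often the laws need to fail. For events $b_1,\dots,b_n$, define their *discrepancy*

$$\delta(b_1,\dots,b_n)\stackrel{d}{=}P(b_1\vee\dots\vee b_n)-P(b_1\cdots b_n). \tag{1.3}$$

This is the probability that they differ in truth value. It is small when the events nearly coincide, and also when their disjunction is rare. The results are as follows.

1. On a countable power of any measurable space there is an explicit operation satisfying (1.1) and (1.2) for all events, under the product extension of every measure. On ordinary events it is the product space conditional (Theorem 3.1).

2. For antecedents $b_1,\dots,b_n$ of positive probability, all sequence laws hold simultaneously outside an event of probability at most $\delta(b_1,\dots,b_n)$. The bound does not depend on $n$, on the consequents, or on the depth of the events involved (Theorem 3.2).

3. No model of (1.1) and (1.2) with three disjoint events of positive probability has a smaller bound, valid for all $n$, at any value of $\delta$ in $(0,1)$ (Theorem 2.1).

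4. Learning any of the events $e_1,\dots,e_n\ge b$ requires changing $(a|b)$ only within one event of probability at most $1-P(e_1\cdots e_n)$. This is optimal in the same sense (Theorems 3.3 and 2.1).

5. Nested probabilities can be computed exactly over a finite sample space. They can be simulated with an explicit cost bound when the antecedent probabilities are bounded below (Theorems 4.1 and 4.2).

## 2. AN EXAMPLE

Consider a diagnostic system with three equally likely outcomes: the patient is treated and recovers (1), is treated and does not recover (2), or is not treated (3). Let $a=\{1\}$ and $b=\{1,2\}$. Then $(a|b)$ says that the patient responds to treatment, and has probability $1/2$. Suppose a further rule has the antecedent

$$c=b\vee(a|b), \tag{2.1}$$

which says that the patient either is treated or would respond.

In any model of (1.1) and (1.2),

$$P((u|v)\cdot v')=P(u|v)-P(u\cdot v)=P(u|v)\,P(v')\qquad(P(v)>0). \tag{2.2}$$

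Hence $P(c)=5/6$ and $P(a|c)=2/5$. By (2.2) again, $(a|c)\cdot c'$ has probability $1/15$. This event lies outside $(a|b)$, although the order law requires $(a|c)\le(a|b)$. If one sequence is used for both conditionals, the order law is kept, but $(a|c)$ then receives probability $1/3$ in place of $2/5$.

This is essentially Stalnaker's argument. Repeating step (2.1), with $a$ very small, gives the following limits on all models.

### Theorem 2.1 Unavoidable Failure of the Laws.

Let $P$ be a finitely additive probability on a boolean algebra having three disjoint events of positive probability. Suppose the algebra contains events $(u|v)$ satisfying (1.1) and (1.2) for all $u,v$ with $P(v)>0$. Let $0<P(b)<1$ and $0<\eta<1$. Then there is $a\le b$ with the following properties.

(i) There are events $b=b_0\le b_1\le\cdots$, whose probabilities increase to $1$ in positive steps smaller than $\eta$, such that for every $n\ge1$,

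$$P\Big((a|b_0)'\cdot\bigvee_{k=1}^n(a|b_k)\Big)\ \ge\ (1-\eta)\,\delta(b_0,\dots,b_n). \tag{2.3}$$

(ii) Suppose that for each $e\ge b$ an event $(a|b)_e$ is given, with $(a|b)_e\cdot b=a$, with $P((a|b)_e\,|\,e)=P(a|b)$, and with $(a|b)_1=(a|b)$. Then there are events $1=e_0\ge e_1\ge\cdots\ge b$, whose probabilities decrease to $P(b)$ in positive steps smaller than $\eta$, such that for every $n\ge1$,

$$P\Big(\bigvee_{k=1}^n e_k\cdot\big((a|b)_{e_k}+(a|b)\big)\Big)\ \ge\ (1-\eta)\,\big(1-P(e_1\cdots e_n)\big). \tag{2.4}$$

In particular, let $0<t<1$. If every instance of dilution with antecedents of positive probability and discrepancy at most $t$ fails with probability at most $\omega$, then $\omega\ge t$.

Proof:

We first show that every event of positive probability contains events of arbitrarily small positive probability. This is a known consequence of the Thesis; compare [10]. Take a partition $c_1,c_2,c_3$ with $\gamma=\min_i P(c_i)>0$. By symmetry it suffices to treat $d\le c_1$ with $P(d)>0$. Since $c_2,c_3\le d'$, we have $\gamma\le P(c_2|d')\le1-\gamma$. By (2.2), the event $d\cdot(c_2|d')$ has positive probability at most $(1-\gamma)P(d)$. Now repeat.

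Put $\beta=P(b)$, and choose $a\le b$ so that $\alpha=P(a)$ satisfies $0<\alpha<\eta\beta^2/2$.

(i) Define

$$z_k=(a|b_k)\cdot b_k',\qquad b_{k+1}=b_k\vee z_k,\qquad m_k=P(b_k).$$

The $z_k$ are disjoint. By (2.2),

$$P(z_k)=\alpha(1-m_k)/m_k,\qquad 1-m_{k+1}=(1-m_k)(1-\alpha/m_k).$$

Since $\alpha<\beta\le m_k$, it follows that $0<1-m_k\le(1-\alpha)^k$ and $0<P(z_k)\le\alpha/\beta<\eta$. Moreover,

$$\frac{P(z_{k+1})}{P(z_k)}=\Big(1-\frac{\alpha}{m_k}\Big)\Big(1-\frac{P(z_k)}{m_{k+1}}\Big)\ge\Big(1-\frac{\alpha}{\beta^2}\Big)^2\ge1-\eta .$$

By (1.1), $(a|b_0)=a\vee z_0\le b_1$. Thus the event on the left of (2.3) contains $z_1\vee\dots\vee z_n$. The discrepancy on the right is $P(z_0)+\dots+P(z_{n-1})$. Comparison term by term gives (2.3).

(ii) Define instead $z_k=(a|b)_{e_k}\cdot e_k\cdot b'$ and $e_{k+1}=e_k\cdot z_k'$. These $z_k$ are also disjoint, and

$$P(z_k)=P(e_k)\,\alpha/\beta-\alpha=(\alpha/\beta)\,(P(e_k)-\beta).$$

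Hence $P(e_k)-\beta=(1-\alpha/\beta)^k(1-\beta)$ and $P(z_{k+1})=(1-\alpha/\beta)P(z_k)$. Since $(a|b)=a\vee z_0$, the event on the left of (2.4) contains $z_1\vee\dots\vee z_n$. Also $1-P(e_n)=P(z_0)+\dots+P(z_{n-1})$, and (2.4) follows.

For the last assertion, choose $b$ with $0<P(b)<1-t$ and take $\eta<t$. In (i), some $n\ge1$ has $t-\eta<\delta(b_0,\dots,b_n)\le t$. Thus $\omega\ge(1-\eta)(t-\eta)$. Let $\eta\to0$. □

We now construct an operation attaining these limits. The trouble in the example is that the falsity of $c$ carries information about the very trials which are then searched for an occurrence of $c$. Giving $c$ separate, independent trials removes the bias, but destroys its relation to nearby antecedents. The remedy is to supply many rows of trials and let each antecedent choose a row by a return time.

Let $(S,\Omega)$ be a measurable space. An abstract boolean algebra with finitely additive measures, as in [1], is covered by taking its Stone space with the $\sigma$-algebra generated by the clopen sets.

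Let $\mathbb N=\{0,1,\dots\}$, and let $W$ be the countable set of finite words over $\mathbb N\times\mathbb N$. Put $X=S^W$, with product $\sigma$-algebra $\hat\Omega$. A point $x\in X$ has a *root* $x(\emptyset)\in S$ and subtrees $x^{i,j}\in X$, given by $x^{i,j}(w)=x((i,j)w)$. Its $i$-th *row* is $x^i=(x^{i,0},x^{i,1},\dots)\in X^{\mathbb N}$. Let $T$ delete row $0$:

$$x=(x(\emptyset);\,x^0,x^1,x^2,\dots),\qquad Tx\stackrel{d}{=}(x(\emptyset);\,x^1,x^2,\dots). \tag{2.5}$$

Identify $a\in\Omega$ with $\{x:x(\emptyset)\in a\}$, so that $\Omega\subseteq\hat\Omega$. These are the *ordinary* events.

For $s\in\hat\Omega$ and $x\in X$, define

$$r_s(x)\stackrel{d}{=}\min\{k\ge1:T^kx\in s\},\qquad \rho_s(x)\stackrel{d}{=}x^{\,r_s(x)-1}. \tag{2.6}$$

Thus rows are deleted one at a time until the remaining point lies in $s$, and $\rho_s(x)$ is the last row deleted. If there is no such $k$, put $r_s(x)=\infty$ and let $\rho_s(x)$ be the empty row $*$.

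For $a,b\in\hat\Omega$, define

$$f_b(x)\stackrel{d}{=}\begin{cases}x,&x\in b,\\ \text{the first term of }\rho_{b'}(x)\text{ lying in }b,&x\notin b,\end{cases} \tag{2.7}$$

leaving $f_b(x)$ undefined if no such term exists. The *return conditional* is

$$(a|b)\stackrel{d}{=}\{x: f_b(x)\text{ is defined and lies in }a\}. \tag{2.8}$$

Splitting according to the return time and the position in the row shows that $(a|b)\in\hat\Omega$.

No measure has been used so far. Given a probability $p$ on $\Omega$, from now on $P=p^W$ is its product extension to $\hat\Omega$, and $Q=P^{\mathbb N}$. Under $P$ the root and the rows are independent, and each row has law $Q$.

Return to the example, ignoring null sets. Call a row *unfavorable* if its first term in $b$ has root $2$. This has probability $1/2$. Suppose $c$ is false at $x$, so that the root is $3$ and row $0$ is unfavorable. Then $c$ is false at $T^kx$ exactly when row $k$ is unfavorable. If row $1$ is unfavorable, (2.6) selects row $0$, which is unfavorable. Otherwise it selects a favorable row. So the selected row is unfavorable with probability $1/2$, as an unbiased row should be.

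The closest earlier work is the following. Besides the product space model, in which (1.2) is restricted, van Fraassen [4] gave an unrestricted model for a logic without reciprocity, built from a given measure. Dambreville [9] extended any boolean algebra to one closed under conditioning, to which every finitely additive measure extends. Bacon [8] used transfinite sequences to obtain a $\sigma$-algebra with one operation serving all initial measures, and developed conditionals indexed by evidence. Thus measure-free closure is not itself new. We know of no earlier unrestricted model, however, with a bound on the failure of Table 1 which tends to zero with $\delta$. Bacon's construction serves antecedents of different rank by separate trials, however close the antecedents are, and Theorem 4.3 below shows that Dambreville's axioms exclude such a bound.

Stalnaker's argument is sharpened and discussed by Hájek and Hall [10]. Compounds of conditionals with ordinary antecedents are studied by McGee [11] and by Flaminio, Godo and Hosni [12]. Gilio and Sanfilippo [13] treat compound and iterated conditionals as random quantities. Tree-indexed products appear in Dorr and Mandelkern [7], who keep C2 and restrict (1.2). Markov chains are used to evaluate conditionals in the temporal calculus of [14].

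The two lemmas below are variants of classical facts on optional skipping and induced transformations, due to Doob [15], Kakutani [16] and Kac [17]. Keane [18] used the continuity of an induced transformation in the inducing set. The problem of finding an unbiased sample inside a given random configuration also arises in extra head schemes [19].

## 3. BASIC PROPERTIES OF RETURN CONDITIONALS

### Theorem 3.1

Let $a,b,c\in\hat\Omega$.

(i) The following are identities of sets:

$$(a|b)\cdot b=a\cdot b,\qquad (a|b)=(a\cdot b|b),\qquad (a|1)=a,\qquad (0|b)=0, \tag{3.1}$$

$$(a\circ c|b)=(a|b)\circ(c|b)\quad\text{for }\circ\in\{\cdot,\vee,+\}. \tag{3.2}$$

The map $a\mapsto(a|b)$ also preserves countable disjunctions.

(ii) For every probability $p$ on $\Omega$ with $P(b)>0$,

$$P((a|b))=P(a|b). \tag{3.3}$$

In particular, $f_b$ is almost surely defined, and $(a'|b)=(a|b)'$ almost surely.

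(iii) If $b\in\Omega$, then $f_b(x)$ is the first term in $b$ of the sequence $x,x^{0,0},x^{0,1},\dots$. Hence sequence laws with ordinary antecedents of positive probability hold almost surely. For $a,b\in\Omega$, the event $(a|b)$ is the product space conditional formed from the independent roots of this sequence.

(iv) Let $\varphi:S_1\to S$ be measurable, and let $\hat\varphi:S_1^W\to S^W$ apply $\varphi$ to each coordinate. Then

$$\hat\varphi^{-1}\big((a|b)\big)=(\hat\varphi^{-1}a\,|\,\hat\varphi^{-1}b).$$

Hence the probability of a nested expression depends only on the joint distribution of the ordinary events occurring in it.

Proof:

Part (i) holds because $(a|b)$ is the inverse image of $a$ under a partial map which takes values in $b$ and fixes each point of $b$.

For (ii), note that $T$ preserves $P$ and that $x^0$ is independent of $Tx$. Directly from (2.6), for every $x$,

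$$\big(r_s(x),\rho_s(x)\big)=\begin{cases}(1,\ x^0),&Tx\in s,\\ (1+r_s(Tx),\ \rho_s(Tx)),&Tx\notin s.\end{cases} \tag{3.4}$$

**Lemma 1.** For every $s\in\hat\Omega$ and every measurable $B\subseteq X^{\mathbb N}$,

$$P(s\cdot\{\rho_s\in B\})=P(s)\,Q(B). \tag{3.5}$$

To prove the lemma, put $A=\{\rho_s\in B\}$. By (3.4),

$$P(A)=P(Tx\in s,\ x^0\in B)+P(Tx\in A\cdot s')=P(s)\,Q(B)+P(A\cdot s').$$

Subtracting $P(A\cdot s')$ gives (3.5).

Now let $B$ be the set of rows which meet $b$ and whose first term in $b$ lies in $a$. Then

$$Q(B)=\sum_{j\ge0}P(b')^jP(a\cdot b)=P(a|b).$$

Lemma 1 with $s=b'$ gives

$$P((a|b))=P(a\cdot b)+P(b')\,P(a|b)=P(a|b).$$

The remaining claims of (ii) follow from $P((1|b))=1$ and (3.2).

For (iii), $T$ leaves the root unchanged. So if $b\in\Omega$ and $x\notin b$, then $Tx\notin b$ and $\rho_{b'}(x)=x^0$.

For (iv), $\hat\varphi$ commutes with $T$ and with every map $x\mapsto x^{i,j}$. Thus (2.6) and (2.7) select the same position for $x$ and $\hat\varphi^{-1}b$ as for $\hat\varphi x$ and $b$. This gives the identity. Also, $\hat\varphi$ carries the product extension of a measure to the product extension of its image. For the last claim, apply these facts to the map recording which of the finitely many ordinary events occur. □

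The next result is the converse to Theorem 2.1(i).

### Theorem 3.2

Let $b_1,\dots,b_n\in\hat\Omega$. There is an event $E$, defined without reference to a measure, with the following properties.

(i) For every $p$, $\ P(E)=\delta(b_1,\dots,b_n)$.

(ii) For each $x\notin E$ there is a single sequence beginning with $x$ such that, for all $i$, $f_{b_i}(x)$ is its first term in $b_i$, and is undefined if there is no such term.

Consequently, if all $P(b_i)>0$, then all sequence laws with antecedents among $b_1,\dots,b_n$ hold simultaneously outside an event of probability $\delta(b_1,\dots,b_n)$.

Proof:

**Lemma 2.** Let $s_1,\dots,s_n\in\hat\Omega$ and $u=s_1\vee\dots\vee s_n$. Let $D$ be the event that $r_{s_1},\dots,r_{s_n}$ are not all equal. Then

$$P(D\cdot u)=\delta(s_1,\dots,s_n). \tag{3.6}$$

To prove the lemma, apply (3.4) in three cases.

- If $Tx$ lies in all the $s_i$, every return time is $1$, so $x\notin D$.
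- If $Tx$ lies in some but not all of them, some return times equal $1$ and others exceed $1$, so $x\in D$.
- If $Tx\notin u$, then $r_{s_i}(x)=1+r_{s_i}(Tx)$ for all $i$, so $x\in D$ exactly when $Tx\in D$.

Since $T$ preserves $P$, it follows that

$$P(D)=\delta(s_1,\dots,s_n)+P(D\cdot u'),$$

which is (3.6).

Now take $s_i=b_i'$ and $E=D\cdot u$. Discrepancy is unchanged when all the events are negated, so (i) holds.

Let $x\notin E$. If $x\notin u$, then $x$ lies in every $b_i$, and any sequence beginning with $x$ will do. If $x\in u$, the return times coincide, and hence so do the rows $\rho_{b_i'}(x)$. By (2.7), the sequence consisting of $x$ followed by this common row satisfies (ii).

Finally, suppose all $P(b_i)>0$. By Theorem 3.1(ii), outside one further null set this sequence meets every $b_i$. Every sequence law with these antecedents is then true at $x$, by definition. □

It follows that conditioning is stable under small changes in its arguments, and that the product space formulas remain approximately valid at every depth.

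### Corollary 3.1

Let all events belong to $\hat\Omega$, and let all antecedents have positive probability.

(i) We have

$$P\big((a|b)+(c|d)\big)\ \le\ P(a+c\,|\,b)+\frac{P(b+d)}{P(b\vee d)}+P(b+d). \tag{3.7}$$

In particular, if $P(b|d)\ge1-\varepsilon$ and $P(d|b)\ge1-\varepsilon$, then $P((a|b)+(a|d))\le4\varepsilon$ for every $a$.

(ii) The probability of any boolean polynomial in $(a_1|b_1),\dots,(a_n|b_n)$ is within $2\delta(b_1,\dots,b_n)$ of its value in the product space model over $(X,\hat\Omega,P)$.

Proof:

(i) By (3.2) and (3.3), $(a|b)+(c|b)$ has probability $P(a+c\,|\,b)$. It remains to cover the set where $f_b$ and $f_d$ differ. Put $\delta=P(b+d)$ and $s=b'\cdot d'$.

The two maps agree on $b\cdot d$, and $b+d$ has probability $\delta$. By Lemma 2 applied to $b',d',s$, the three corresponding rows agree on $s$ outside an event of probability $\delta$. Where they agree, the maps can differ only if the first term of $\rho_s$ in $b\vee d$ lies in $b+d$. By Lemma 1, that part of $s$ has probability $P(s)\delta/P(b\vee d)$. The total is

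$$2\delta+\frac{P(s)\,\delta}{P(b\vee d)}=\delta+\frac{\delta}{P(b\vee d)}.$$

This proves (3.7). Under the additional hypothesis, $\delta\le2\varepsilon P(b\vee d)$.

(ii) Write $\delta$ for the discrepancy and put $s=b_1'\cdots b_n'$. Split both probabilities according to the initial point.

The part $b_1\cdots b_n$ contributes equally to both. Let $B$ be the set of rows which make the polynomial true under the product space rule. In the product space model, $s$ contributes $P(s)Q(B)$, which equals $P(s\cdot\{\rho_s\in B\})$ by Lemma 1. By Lemma 2 applied to $b_1',\dots,b_n',s$, this is within $\delta$ of the contribution of $s$ for return conditionals. The remaining part contributes between $0$ and $\delta$ in each model. □

Next consider updating. By Lewis' theorem, the conditional must be allowed to change when evidence $e$ is learned. For $b,e\in\hat\Omega$, put $f_{b,e}(x)=x$ if $x\in b$. Otherwise let $f_{b,e}(x)$ be the first term of $\rho_{e\cdot b'}(x)$ lying in $b\cdot e$, if there is one. Define $(a|b)_e$ from $f_{b,e}$ as in (2.8). Clearly $(a|b)_1=(a|b)$ and $(a|b)_e\cdot b=a\cdot b$.

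### Theorem 3.3

Let $p$ be any probability on $\Omega$, and let all events belong to $\hat\Omega$.

(i) If $P(b\cdot e)>0$, then

$$P\big((a|b)_e\,\big|\,e\big)=P(a\,|\,b\cdot e), \tag{3.8}$$

$$P\Big(e\cdot\big((a|b)_e+(a|b)\big)\Big)\le P(e'\cdot b')+P(e\cdot b')\,P(e'|b). \tag{3.9}$$

(ii) If $e_1,\dots,e_n\ge b$, there is an event of probability $1-P(e_1\cdots e_n)$ outside which $(a|b)_{e_i}$ agrees with $(a|b)$, for all $i$ and all $a$.

Proof:

(i) Lemma 1 with $s=e\cdot b'$ gives

$$P(e\cdot(a|b)_e)=P(a\cdot b\cdot e)+P(e\cdot b')\,P(a|b\cdot e)=P(e)\,P(a|b\cdot e),$$

which is (3.8).

The maps $f_{b,e}$ and $f_b$ agree on $b$. By Lemma 2, the rows $\rho_{e\cdot b'}$ and $\rho_{b'}$ agree on $e\cdot b'$ outside an event of probability $P(e'\cdot b')$. Where they agree, the maps can differ only if the first term of $\rho_{e\cdot b'}$ in $b$ lies in $e'$. By Lemma 1, that part of $e\cdot b'$ has probability $P(e\cdot b')P(e'|b)$. This proves (3.9).

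(ii) Apply Lemma 2 to $b',\ e_1\cdot b',\dots,\ e_n\cdot b'$. Their disjunction is $b'$, and their discrepancy is $1-P(e_1\cdots e_n)$. So on $b'$, outside an event of this probability, all the selected rows coincide. Since $b\cdot e_i=b$, the selected terms coincide too. On $b$, all the maps are the identity. □

Part (ii) matches Theorem 2.1(ii). Equation (3.8) is the probabilistic form of Goodman's reduction of $((a|b)|c)$ to $(a|b\cdot c)$, given as (4.17) in [1].

## 4. ADDITIONAL PROPERTIES OF RETURN CONDITIONALS

Feasible evaluation was one of the aims of [1], and we turn to it now. An *expression* is built from finitely many ordinary events by boolean operations and conditioning. Its *depth* is the greatest nesting of conditioning in it.

### Theorem 4.1

Let $S=\{1,\dots,m\}$, with all subsets measurable. From an expression $t$ one can compute a rational function $R_t$ such that

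$$P(t)=R_t(p_1,\dots,p_m) \tag{4.1}$$

for every strictly positive probability $p$. The function $R_t$ is either zero or a quotient of two nonzero polynomials with nonnegative integer coefficients.

Proof:

Call functions of the stated form *admissible*. They are closed under sums, products and division by nonzero members. Each is either identically zero or positive for all strictly positive $p$.

Let $F_d$ consist of the atoms of $\Omega$ and the subexpressions of $t$ of depth at most $d$. The *$d$-type* of a point is the list of truth values of $F_d$ there. We show by induction that the probabilities of the $d$-types are computable admissible functions. This is clear for $d=0$. Assume it for $d$.

*Rows.* Let $q_1,\dots,q_N$ be the nonzero probabilities of $d$-types. Almost every row $y$ contains exactly these $N$ types. Let $\pi(y)$ be the order of their first appearances, and put $\pi(*)=*$. The order $(i_1,\dots,i_N)$ has the admissible probability

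$$\prod_{j=1}^N\frac{q_{i_j}}{q_{i_j}+\dots+q_{i_N}}. \tag{4.2}$$

*States.* A *state* consists of a root value and one entry for each antecedent $b$ of a conditional in $F_{d+1}$. Each entry is an order or $*$. There are finitely many states.

A state assigns truth values to $F_{d+1}$ recursively. Ordinary events are read from the root, and boolean operations are evaluated as usual. If $b$ is true, $(a|b)$ receives the value of $a$. If $b$ is false, $(a|b)$ is true exactly when the entry of $b$ contains a type making $b$ true, and the first such type makes $a$ true. This is meaningful because $a,b\in F_d$.

Let $M(x)$ be the state with root $x(\emptyset)$ and entries $\pi(\rho_{b'}(x))$. By (2.7), it almost surely gives the correct truth values at $x$. By (3.4),

$$M(x)=\Phi\big(M(Tx),\pi(x^0)\big). \tag{4.3}$$

Here $\Phi(M,\pi)$ replaces by $\pi$ the entry of each antecedent false in $M$, and leaves the rest of $M$ unchanged.

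*A Markov chain.* Applying $\Phi$ with independent orders of law (4.2) defines a finite Markov chain. Its transition probabilities are admissible, so its transition graph does not depend on $p$. The root never changes. For each $i\in S$, choose a closed communicating class of states with root $i$, and let $\lambda_i$ be its stationary law.

By the Markov chain tree theorem [20], the stationary probability of a state in a finite irreducible chain is proportional to the sum, over spanning trees directed toward that state, of the products of their transition probabilities. Thus the values of $\lambda_i$ are computable and admissible.

*The choice of class is immaterial.* Consider any stationary process $(M_k,\pi_k)_{k\ge0}$ with root $i$, in which the $\pi_k$ are independent with law (4.2) and

$$M_k=\Phi(M_{k+1},\pi_k).$$

One such process is $(M(T^kx),\pi(x^k))$, conditioned on $x(\emptyset)=i$. Another is the two-sided stationary chain with law $\lambda_i$, indexed in reverse.

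In any such process, if $b$ is false at index $k$, then by Poincaré recurrence it is almost surely false at some $l>k$. For the least such $l$, the entry of $b$ in $M_k$ is $\pi_{l-1}$. By induction on expressions, the truth values at all indices are therefore almost surely given by one fixed function of $i$ and $(\pi_k)$.

Hence the conditional law of the $(d+1)$-type, given root $i$, is the law of the truth values under $\lambda_i$. Multiplying by $p_i$ and summing over $i$ completes the induction. □

If some $p_i$ vanish, Theorem 3.1(iv) allows $S$ to be replaced by the support of $p$. The first-order theory of the real field is decidable [21]. So for finite $S$ it is decidable whether finitely many rational bounds on probabilities of expressions entail another such bound.

The chains above can be very large. Simulation, however, has a cost linear in the size of the rule base when the depth is bounded and the antecedent probabilities are bounded below. Call it a *test* to inspect whether one coordinate $x(w)$ lies in a given ordinary event.

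### Theorem 4.2

Let $t$ be an expression of depth $d$ with $L$ occurrences of ordinary events. Suppose every antecedent in $t$ has probability at least $\beta>0$. Then membership of a $P$-random point in $t$ can be decided almost surely, with an expected number of tests at most

$$L\,(1+1/\beta)^d. \tag{4.4}$$

Proof:

We use Kac's inequality [17]: for integrable $h\ge0$,

$$\int_s\ \sum_{k=1}^{r_s(x)}h(T^kx)\,dP(x)\ \le\ \int h\,dP. \tag{4.5}$$

To verify it, let $H_N(x)$ be the sum truncated at $\min(r_s(x),N)$. By (3.4),

$$H_N(x)\le h(Tx)+1_{s'}(Tx)\,H_N(Tx).$$

Integrate, subtract $\int_{s'}H_N\,dP$, and let $N\to\infty$.

Evaluate expressions recursively, and let $C(t)$ be the expected number of tests. It is $1$ for an ordinary event and is subadditive under boolean operations. The evaluation of $(a|b)$ has four steps.

1. Evaluate $b$ at $x$. The expected cost is $C(b)$.
2. If $b$ is false, evaluate it at $Tx,T^2x,\dots$ until it is false again. By (4.5), the expected cost is at most $C(b)$.
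3. In that case, also search the selected row for a term in $b$. By Lemma 1, the expected cost is $P(b')\sum_{j\ge0}P(b')^jC(b)=P(b')C(b)/P(b)$.
4. Evaluate $a$ at $f_b(x)$. By (3.3) this point has law $P(\,\cdot\,|b)$, so the expected cost is at most $C(a)/P(b)$.

Adding these gives

$$C((a|b))\le C(b)+\frac{C(a)+C(b)}{P(b)}\le(1+1/\beta)\,\big(C(a)+C(b)\big).$$

Induction on the expression yields (4.4). □

Finally, we justify the comparison with [9] made in Section 2. The algebras constructed there satisfy (1.1) and (1.2). In addition, for $0<P(b)<1$, the map $a\mapsto(a|b)$ is a boolean homomorphism, and

$$(b|b)=1,\qquad ((a|b)\,|\,b')=(a|b). \tag{4.6}$$

### Theorem 4.3

Consider any finitely additive model with these properties. Let $b\le c$ with $0<P(b)<P(c)<1$. Then for some $a\le b$, the law $(a|c)\le(a|b)$ fails with probability at least $P(b)P(c')/(2P(c))$, however small $\delta(b,c)$ may be.

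Proof:

For $u\le b$, put $\psi(u)=b\cdot\big((u|c)\cdot c'\,\big|\,b'\big)$. This map preserves $0$, conjunctions and disjunctions. Two applications of (2.2) give

$$P(\psi(u))=\kappa P(u),\qquad \kappa=\frac{P(b)P(c')}{P(b')P(c)}<1.$$

Put $w_0=b\cdot\psi(b)'$ and $w_k=\psi^k(w_0)$. For $k\ge1$ we have $w_k\le\psi(b)$, so $w_0\cdot w_k=0$. Applying powers of $\psi$ shows that all the $w_k$ are disjoint. Also $P(w_k)=\kappa^k(1-\kappa)P(b)$.

Let $a=w_0\vee w_2\vee\dots\vee w_{2N}$. Then $a\cdot\psi(a)=0$. As $N\to\infty$, $P(a)\to P(b)/(1+\kappa)$, so we may take $P(a)\ge P(b)/2$.

Put $v=(a|c)\cdot c'$. By (4.6) and (1.1),

$$(\psi(a)|b)=((v|b')\,|\,b)=(v|b')\ge v.$$

Since $(\psi(a)|b)\cdot(a|b)=(0|b)=0$, the event $v$ lies in $(a|c)$ and outside $(a|b)$. By (2.2), its probability is $P(a)P(c')/P(c)$. □

Two matters are left open. At a fixed discrepancy, the optimality in Theorem 2.1 uses many antecedents. With only two, it shows that the constant $1$ in the bound $\delta$ cannot be lowered, but does not determine the best bound at each fixed $\delta$. Also, Theorem 3.2 concerns first-degree laws with arbitrary events substituted into them. It does not cover laws whose validity depends on relations between successive selections, such as the Flattening axiom of [7].
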